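# Extremal property of the disordered wire, with applications to quantum transport in time-reversal symmetric networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A comparison theorem is proved for phase-coherent conduction through a finite network of independent, isotropic (DMPK) disordered wires, in the presence of time-reversal symmetry. The graph and the junctions are arbitrary. If the ratios of wire length to localization length add up to $R$ by Kirchhoff's rules, then the average conductance is at most that of a single wire with ratio $R$ attached to the same lead. Weak localization and exponential localization in the wire thereby become bounds for every such network. Applications are given to arrays of chaotic cavities with wide ballistic contacts, and to a normal-metal–superconductor junction without electron-hole degeneracy.

## I. INTRODUCTION

The conductance $G$ of a phase-coherent conductor, in units of $2e^2/h$, is the sum of its transmission eigenvalues $T_n$. Random-matrix theory gives their statistics in two geometries, the chaotic cavity and the disordered wire [1,2]. For a wire with $N$ channels, length $L$ and mean free path $\ell$, they obey the Dorokhov–Mello–Pereyra–Kumar (DMPK) equation [3]. With time-reversal symmetry its parameter is

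$$r=L/\xi,\qquad \xi=(N+1)\ell, \tag{1.1}$$

which we call the resistance of the wire. For $N\to\infty$ and small $r$ the average conductance is $1/r-1/3+\cdots$, where $-1/3$ is the weak-localization correction [4]. For large $r$, $\ln G$ is approximately Gaussian with mean $-2r$ and variance $4r$ [2]. The crossover of the average has been computed by supersymmetry [5].

These results rest on the isotropy assumption, that the channels are mixed uniformly over the entire cross section. It fails for a film or a branched conductor. Averages over the unitary group can still be expanded in diagrams, by the method of Brouwer and Beenakker [1], but the expansion requires a large conductance. In perturbation theory the leading term depends only on the resistance [6], while the weak-localization correction depends on the shape [7]. Extensions of the DMPK equation to other geometries need additional assumptions in order to close [8]. What does the theory of the wire say, exactly, about a conductor of another shape?

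In this paper we show that it gives the optimal upper bound. We assume isotropy only locally, by building the conductor from independent wires joined at arbitrary time-reversal symmetric junctions. Let $R$ be the effective resistance of the graph with edge resistances (1.1), and let one of the two leads have $N$ channels. Then

$$\langle G\rangle\le g_N(R), \tag{1.2}$$

where $g_N(R)$ is the average conductance of one $N$-channel wire of resistance $R$. There is no error term, and there is no condition on the size or dimension of the network. The same comparison holds for two families of other observables. It implies

$$\langle G\rangle\le \frac1R-\frac13+\frac R{15},\qquad P\Big(G\ge \frac1R+u\Big)\le e^{-u/2},\qquad P(\ln G\ge -2R+u)\le 3e^{-u^2/8R}, \tag{1.3}$$

the last for $0\le u\le 2R$. Thus no such network has less weak localization than the wire. Thouless's prediction for wires [9], that a large resistance makes the conductance exponentially small, holds for all of them with the constants of the wire.

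Note that $R$ omits the resistance of the junctions, and that (1.1) is the Drude resistance multiplied by $N/(N+1)$. Hence $R$ is the Ohmic resistance in the usual diffusive limit of thick wires and well-transmitting junctions. The inequalities do not require that limit.

Several rigorous results are related to ours. Ohm's law for the DMPK wire was proved by Bachmann, Butz and De Roeck [10]. The order of magnitude of the localization length in quasi-one-dimensional matrix models was bounded by Drogin and by Yin [11].

The closest work is a lemma in OpenAI's preprint on the two-dimensional Anderson model [12]: closing one channel with a uniformly random phase lowers the average Dirichlet energy of a symmetric scattering matrix. By iteration, that lemma bounds the average conductance by that of an *incoherent* system. We use time-reversal symmetry for the same purpose, to turn the product of an incoming and an outgoing intensity into a square. Our comparison is with a *coherent* system, so it retains the interference and can be an equality. To our knowledge this extremal property is new. The proof combines two old ideas, symmetrization along equipotentials [13] and Lindeberg's replacement method [14].

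We begin in Sec. II with definitions and known facts. The comparison is proved in Sec. III and the bounds (1.3) in Sec. IV. We then treat arrays of chaotic cavities (Sec. V) and the normal-metal–superconductor junction of Ref. 1 (Sec. VI). The other symmetry classes are discussed in Sec. VII.

## II. WIRES AND NETWORKS

A *scatterer* is a unitary symmetric matrix. If its channels are divided into a left and a right group, we write

$$S=\begin{pmatrix}\rho&t^{\rm T}\\ t&\rho'\end{pmatrix},\qquad A=t^\dagger t=1-\rho^\dagger\rho,\qquad G={\rm tr}\,A. \tag{2.1}$$

The $T_n$ are the eigenvalues of $A$. The non-zero ones do not change when left and right are interchanged. A star will denote complex conjugation, so that $\rho^\dagger=\rho^*$.

Connecting channels of scatterers produces a scatterer, which does not depend on the order of the connections. This remains true if bound states are formed [15]. If the right channels are connected to a system with reflection matrix $Y$, a symmetric contraction, then $\rho$ is replaced by the symmetric contraction

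$$\rho[Y]=\rho+t^{\rm T}Y(1-\rho'Y)^{-1}t, \tag{2.2}$$

whenever the inverse exists.

A *wire* with $N$ channels and resistance $r\ge0$ is the random scatterer

$$S=\begin{pmatrix}v&0\\0&w\end{pmatrix}\begin{pmatrix}\sqrt{1-T}&i\sqrt T\\ i\sqrt T&\sqrt{1-T}\end{pmatrix}\begin{pmatrix}v^{\rm T}&0\\0&w^{\rm T}\end{pmatrix}. \tag{2.3}$$

Here $v$, $w$ and the diagonal matrix $T$ are independent, and $v,w$ are uniformly distributed in the unitary group. The variables $\lambda_n=(1-T_n)/T_n$ vanish at $r=0$, and their distribution obeys the DMPK equation

$$\frac{\partial P}{\partial r}=2\sum_n\frac{\partial}{\partial\lambda_n}\lambda_n(1+\lambda_n)J\frac{\partial}{\partial\lambda_n}\frac PJ,\qquad J=\prod_{m<n}|\lambda_m-\lambda_n|. \tag{2.4}$$

This is the radial part of Brownian motion on ${\rm Sp}(2N,\mathbb R)/{\rm U}(N)$ [16]. We need only two of its standard properties [2,3,16].

1. Independent wires of resistances $r_1$ and $r_2$ in series form a wire of resistance $r_1+r_2$.
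2. As $r\to0$, the reflection matrix $Y$ of a wire satisfies $\langle{\rm tr}\,Y^\dagger Y\rangle=N(N+1)r+o(r)$ and $\langle\|Y\|^3\rangle=O(r^{3/2})$.

The distribution of $Y$ is invariant under $Y\to vYv^{\rm T}$. Its second moment therefore has the same two contractions as in the circular orthogonal ensemble [1],

$$\langle Y_{ab}Y^*_{cd}\rangle=[r+o(r)]\,(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}). \tag{2.5}$$

A *network* is a finite connected graph, possibly with multiple edges, with two distinct vertices called source and drain.

- Each edge $e$ carries a wire with $N_e$ channels and resistance $r_e>0$. The wires are independent.
- A lead with $N$ channels is attached to the source, and another lead to the drain.
- Each vertex carries a *junction*, which is an arbitrary scatterer on the channels that meet there.

A junction may be, for example, a beam splitter or a chaotic cavity with tunnel barriers. The junctions may be random, provided that they are independent of the wires. By conditioning we take them to be fixed.

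The two leads are the left and right groups in Eq. (2.1). The *resistance* $R$ of the network is the effective resistance between source and drain of the graph with edge resistances $r_e$.

## III. COMPARISON WITH A SINGLE WIRE

We consider observables $\Phi$ of two types,

$$\Phi=F_x\equiv\frac1x\sum_n\ln(1+xT_n),\qquad x>-1,\quad F_0\equiv G, \tag{3.1a}$$

$$\Phi=\phi(G),\qquad \phi\ \text{smooth on }\mathbb R,\quad |\phi''|\le\tfrac12\phi'. \tag{3.1b}$$

The average over one $N$-channel wire of resistance $r$ is denoted by $\langle\cdots\rangle_{N,r}$.

**Theorem 1.** *For every network with resistance $R$ and $N$ channels in the source lead, and for every observable (3.1),*

$$\langle\Phi\rangle\le\langle\Phi\rangle_{N,R}. \tag{3.2}$$

*Equality holds for a single $N$-channel wire connected to the leads without reflection.*

Since $F_x\ge0$, the inequality extends to integrals of $F_x$ against a positive measure. It also shows that $g_N(R)=\langle G\rangle_{N,R}$ is non-decreasing in $N$, because an $N$-channel wire can be attached to a wider lead by closing the extra channels with mirrors. The limit $g(R)=\lim_N g_N(R)$ is thus exactly the supremum of $\langle G\rangle$ over all networks of resistance $R$.

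The proof turns the wire into the network gradually. We remove a thin slice from the wire on the left, and add a layer of the network on the right. Three lemmas control this process.

### A. Two quadratic forms

Regard $\Phi$ as a function of $\rho$, and define

$$\mathcal L(\Delta)=-\frac{\partial^2}{\partial z\,\partial z^*}\Phi(\rho+z\Delta)\Big|_{z=0}.$$

Let $M=(1+xA)^{-1}$, which is positive definite. For the two types of observable,

$$\mathcal L(\Delta)=(1+x)\,{\rm tr}\,M\Delta^\dagger M^*\Delta, \tag{3.3a}$$

$$\mathcal L(\Delta)=\phi'(G)\,{\rm tr}\,\Delta^\dagger\Delta-\phi''(G)\,|{\rm tr}\,\rho^\dagger\Delta|^2. \tag{3.3b}$$

To obtain (3.3a), differentiate $\partial_zF_x=-{\rm tr}\,M\rho^\dagger\Delta$ once more and use $1+x\rho M\rho^\dagger=(1+x)M^*$. Equation (3.3b) is the chain rule.

We also need a real quadratic form on Hermitian matrices $B$,

$$q(B)=(1+x)\big[({\rm tr}\,MB)^2+{\rm tr}\,MBMB\big], \tag{3.4a}$$

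$$q(B)=\phi'(G)\big[({\rm tr}\,B)^2+{\rm tr}\,B^2\big]-2\phi''(G)\,{\rm tr}\,B\rho^\dagger B^*\rho. \tag{3.4b}$$

**Lemma 1.** *We have $\mathcal L(\Delta)\ge0$ if $\Delta$ has rank at most two, and $q(B)\ge0$ for every Hermitian $B$. The value $q(A)$ depends only on the non-zero transmission eigenvalues.*

*Proof.* For the first type, all three statements follow from $M=(1+xA)^{-1}>0$.

For the second type we use $\|\rho\|\le1$. If $\Delta$ has rank at most two, then $|{\rm tr}\,\rho^\dagger\Delta|^2\le2\,{\rm tr}\,\Delta^\dagger\Delta$. By the Cauchy–Schwarz inequality, $|{\rm tr}\,B\rho^\dagger B^*\rho|\le{\rm tr}\,B^2$. Both signs now follow from $2|\phi''|\le\phi'$. Finally, $A^*\rho=\rho A$ gives ${\rm tr}\,A\rho^\dagger A^*\rho=\sum_nT_n^2(1-T_n)$. ∎

### B. Thin slices

Divide the right channels of a fixed scatterer into blocks $j=1,\dots,k$. Let $t_j$ consist of the corresponding rows of $t$, and put $A_j=t_j^\dagger t_j$. Then $\sum_jA_j=A$.

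**Lemma 2.** *Attach independent wires of resistances $\delta_j$ to the blocks, and let $\delta=\max_j\delta_j$. The observable $\tilde\Phi$ of the extended system satisfies*

$$\langle\tilde\Phi\rangle=\Phi-\sum_j\delta_j\,q(A_j)+o(\delta). \tag{3.5}$$

*For a given observable and given channel numbers, the error is uniform in the scatterer.*

*Proof.* Let $Y={\rm diag}(Y_1,\dots,Y_k)$ contain the reflection matrices of the wires. The function $\Phi(\rho[Y])$ has uniformly bounded derivatives up to third order for $\|Y\|\le\frac12$, and $\tilde\Phi$ is always bounded. Hence $\tilde\Phi$ differs from its second-order Taylor polynomial by at most a constant times $\|Y\|^3$. The average of this remainder is $o(\delta)$.

The distribution of $Y$ is invariant under independent phase changes of the $Y_j$. Of the non-constant Taylor terms, only those bilinear in $Y_j$ and $Y_j^*$ survive the average. Since $\rho[Y]$ is holomorphic in $Y$, they add up to $-\sum_j\mathcal L(t_j^{\rm T}Y_jt_j)$.

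For Hermitian $C$ and symmetric $D$, Eq. (2.5) gives, up to $o(\delta)$,

$$\langle{\rm tr}\,CY_j^\dagger C^*Y_j\rangle=\delta_j\big[({\rm tr}\,C)^2+{\rm tr}\,C^2\big],\qquad\langle|{\rm tr}\,DY_j|^2\rangle=2\delta_j\,{\rm tr}\,DD^\dagger .$$

For the first type take $C=t_jMt_j^\dagger$. For the second take $C=t_jt_j^\dagger$ and $D=t_j\rho^\dagger t_j^{\rm T}$, so that ${\rm tr}\,DD^\dagger={\rm tr}\,A_j\rho^\dagger A_j^*\rho$. In both cases $\langle\mathcal L(t_j^{\rm T}Y_jt_j)\rangle=\delta_jq(A_j)+o(\delta)$. ∎

Lemma 2 may also be applied with left and right interchanged, and with $k=1$. By the last statement of Lemma 1, a single wire of resistance $\delta$ attached on the *left* gives

$$\langle\tilde\Phi\rangle=\Phi-\delta\,q(A)+o(\delta). \tag{3.6}$$

### C. Junctions

**Lemma 3.** *Suppose that the distribution of a random scatterer is invariant under $t\to Zt$, $\rho'\to Z\rho'Z$ for all diagonal unitary $Z$. Connect some of its right channels to an independent scatterer, and include the remaining channels of the latter in the right group. Then $\langle\Phi\rangle$ does not increase.*

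*Proof.* Fix both scatterers. Let $Y$ be the reflection matrix of the second, extended by zero on the right channels that are not connected to it. Inserting $Z={\rm diag}(z_1,z_2,\dots)$ gives the reflection matrix $\rho[ZYZ]$. By the assumed invariance, it suffices to show that the average of $\Phi(\rho[ZYZ])$ over independent uniform phases $z_a$ is at most $\Phi(\rho)$.

For $|z_a|<1$ the matrix $\rho[ZYZ]$ is a symmetric contraction and is holomorphic in the $z_a$. With $Y'=ZYZ$,

$$\frac{\partial\rho[Y']}{\partial z_a}=t^{\rm T}(1-Y'\rho')^{-1}\,\frac{\partial Y'}{\partial z_a}\,(1-\rho'Y')^{-1}t .$$

The matrix $\partial Y'/\partial z_a$ is supported on one row and one column, so its rank is at most two. By Lemma 1, $\Phi(\rho[ZYZ])$ is superharmonic in each $z_a$. Its average over the circles $|z_a|=c<1$ is therefore at most its value $\Phi(\rho)$ at $Z=0$.

The polynomial $\det(1-\rho'ZYZ)$ equals $1$ at $Z=0$, so it is non-zero almost everywhere on the unit torus. We may let $c\to1$ by bounded convergence. ∎

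### D. Sweep through the network

We now prove Theorem 1. Let $V$ be the classical potential for a unit current, equal to $0$ at the source and $R$ at the drain. Then $0\le V\le R$. An edge $e$ from $a$ to $b$ with $V_a<V_b$ carries the current $I_e=(V_b-V_a)/r_e$.

For $0\le s\le R$, define a system $\Sigma_s$ consisting of:

1. an independent auxiliary $N$-channel wire of resistance $R-s$, inserted in the source lead;
2. all junctions with $V\le s$, and all wires between them;
3. for each edge with $V_a\le s<V_b$, a wire with $N_e$ channels and resistance $(s-V_a)/I_e$, attached at $a$.

The free end of the auxiliary wire is the left group. All other free channels form the right group. Define $\Sigma_s^-$ in the same way, using the junctions with $V<s$ and the edges with $V_a<s\le V_b$.

The system $\Sigma_0^-$ is a single wire of resistance $R$. The system $\Sigma_R$ is the network preceded by a wire of zero resistance, which does not affect the $T_n$. We show that $\langle\Phi\rangle$ does not increase on the way from one to the other.

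Suppose first that $s$ is the potential of a vertex. To pass from $\Sigma_s^-$ to $\Sigma_s$ we attach one composite scatterer, independent of $\Sigma_s^-$. It is made of the junctions at potential $s$, the wires between them, and the wires of zero resistance that leave them. Every right channel of $\Sigma_s^-$ belongs to the end of a wire, so Eq. (2.3) supplies the invariance required by Lemma 3. This step does not increase $\langle\Phi\rangle$.

Next let $s_1<s_2$ be consecutive values of $V$. Denote by $\psi(s)$ the average of $\Phi$ in $\Sigma_s$ for $s_1\le s<s_2$, and in $\Sigma_{s_2}^-$ for $s=s_2$. The edges in item 3 are the same throughout this interval. They carry the entire current, so $\sum_eI_e=1$.

Take $s_1\le s<s+\delta\le s_2$. Call the *core* the system $\Sigma_s$ with its auxiliary wire shortened to resistance $R-s-\delta$. Attaching a wire of resistance $\delta$ on the left of the core gives the system at $s$. Attaching wires of resistances $\delta/I_e$ on the right gives the system at $s+\delta$. We apply Eqs. (3.5) and (3.6) and average over the core:

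$$\psi(s+\delta)-\psi(s)=-\delta\Big\langle\sum_e\frac{q(A_e)}{I_e}-q(A)\Big\rangle+o(\delta). \tag{3.7}$$

Because $\sum_eI_e=1$ and $\sum_eA_e=A$, Lemma 1 gives

$$\sum_e\frac{q(A_e)}{I_e}-q(A)=\sum_eI_e\,q\Big(\frac{A_e}{I_e}-A\Big)\ge0. \tag{3.8}$$

The error in Eq. (3.7) is uniform in $s$. Summing over a partition of $[s_1,s_2]$ into equal steps and letting $\delta\to0$, we find $\psi(s_2)\le\psi(s_1)$. Since $V$ takes finitely many values, Theorem 1 follows. ∎

Equation (3.8) has a simple meaning. Conductance is lost whenever the transmitted intensity is distributed over an equipotential differently from the classical current.

## IV. EXPLICIT BOUNDS

Theorem 1 reduces every upper bound to a calculation for the wire. We need estimates that are uniform in $N$, and derive them here. By Eq. (3.6), averages over a wire obey

$$\frac{d}{dr}\langle\Phi\rangle_{N,r}=-\langle q(A)\rangle_{N,r}, \tag{4.1}$$

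where the right-hand side is continuous in $r$.

**Theorem 2.** *Every network of resistance $R$ satisfies*

$$\langle G\rangle\le\min\Big(\frac1R,\ \frac1R-\frac13+\frac R{15}\Big), \tag{4.2a}$$

$$P(G\ge 1/R+u)\le e^{-u/2}\qquad(u\ge0), \tag{4.2b}$$

$$\Big\langle\sum_nT_n^p\Big\rangle\le3e^{-2p(1-p)R}\qquad\big(0<p<1,\ \ 2p(1-p)R\ge1\big), \tag{4.2c}$$

$$P(\ln G\ge-2R+u)\le3e^{-u^2/8R}\qquad(0\le u\le2R). \tag{4.2d}$$

*In particular, $\langle G\rangle\le3e^{-R/2}$ for $R\ge2$.*

### A. Weak localization

Put $x=\sinh^2\theta$ and

$$W(\theta)=\sum_n\ln(1+T_n\sinh^2\theta),\qquad y_n=\frac{T_n\sinh\theta\cosh\theta}{1+T_n\sinh^2\theta}.$$

With primes denoting derivatives with respect to $\theta$,

$$W'=2\sum_ny_n,\qquad W''=2W'\coth2\theta-4\sum_ny_n^2 .$$

For $a(\theta,r)=\langle W\rangle_{N,r}$, Eq. (4.1) becomes

$$\partial_ra=-\Big\langle\Big(\sum_ny_n\Big)^2+\sum_ny_n^2\Big\rangle. \tag{4.3}$$

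We bound the first average from below by the square of the mean. We either drop the second ($\kappa=0$) or keep it ($\kappa=1$). In both cases

$$\partial_ra\le-\tfrac14a'^2+\kappa\big(\tfrac14a''-\tfrac12a'\coth2\theta\big). \tag{4.4}$$

The known large-$N$ expansion [17] suggests the substitution

$$a=\theta^2\alpha+\kappa b,\qquad b(\theta)=\tfrac12\ln\frac{2\theta}{\sinh2\theta}.$$

As shown in the Appendix, it turns Eq. (4.4) into

$$\partial_r\alpha\le-\big(\alpha+\tfrac12\theta\alpha'\big)^2+\frac\kappa4\Big(\alpha''+\frac{3\alpha'}\theta\Big)+\frac\kappa5. \tag{4.5}$$

The function $\alpha$ is even and smooth in $\theta$, and continuously differentiable in $r$. Equation (4.5) extends to $\theta=0$ by continuity, with $\alpha'/\theta$ replaced by $\alpha''$. We have $0\le a\le N\min(\theta^2,2|\theta|)$ and $0\le-b\le\min(\theta^2/3,|\theta|)$. So $\alpha$ is bounded and tends to zero as $|\theta|\to\infty$, uniformly in $r$.

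Let $\gamma(r)=1/r+\kappa r/15+\epsilon$ with $\epsilon>0$, so that $d\gamma/dr>-\gamma^2+\kappa/5$. For small $r$ we have $\alpha<\gamma$ for all $\theta$. Suppose there is a first $r$ at which $\alpha=\gamma$ for some $\theta$. At that point $\alpha'=0$, $\alpha''\le0$ and $\partial_r\alpha\ge d\gamma/dr$, which contradicts Eq. (4.5). Letting $\epsilon\to0$, we conclude that

$$a(\theta,r)\le\theta^2\Big(\frac1r+\frac{\kappa r}{15}\Big)+\kappa b(\theta). \tag{4.6}$$

Divide by $\theta^2$ and let $\theta\to0$, using $b/\theta^2\to-1/3$. With Theorem 1 this proves Eq. (4.2a).

### B. Individual samples

For $0\le r\le R$ put $\mu=r^2/2R^2\le\frac12$. For $\phi(G)=e^{\mu G}$, Eq. (3.4b) gives

$$q(A)=\mu e^{\mu G}\Big[G^2+\sum_nT_n^2-2\mu\sum_nT_n^2(1-T_n)\Big]\ge\mu e^{\mu G}G^2 .$$

Combining Eq. (4.1) with the explicit dependence on $r$, we find

$$\frac d{dr}\big\langle e^{\mu G-r/2R^2}\big\rangle_{N,r}\le-\frac1{2R^2}\big\langle(rG-1)^2e^{\mu G-r/2R^2}\big\rangle_{N,r}\le0 .$$

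The average equals $1$ at $r=0$. At $r=R$ we therefore have

$$\big\langle e^{(G-1/R)/2}\big\rangle\le1, \tag{4.7}$$

first for the wire, and then for every network by Theorem 1. Markov's inequality gives Eq. (4.2b).

Equation (4.7) also bounds $|dg_N/dr|\le\langle G^2+G\rangle_{N,r}$ uniformly in $N$, away from $r=0$. Hence the limit $g(R)$ is continuous for $R>0$.

### C. Exponential localization

For $0<p<1$ and $c_p=p\sin(\pi p)/\pi$, the beta integral gives

$$c_p\int_0^\infty\frac{dx}{x^{1+p}}\ln(1+xT)=T^p,\qquad c_p\int_0^\infty\frac{dx}{x^{1+p}}\frac{(xT)^2}{(1+xT)^2}=p(1-p)T^p. \tag{4.8}$$

By the first identity, Theorem 1 applies to $\sum_nT_n^p$. It remains to bound $m(r)=\langle\sum_nT_n^p\rangle_{N,r}$.

For $\theta\ge0$ we have $y_n\ge xT_n/(1+xT_n)\ge0$. Equation (4.3) then gives

$$\partial_ra\le-2\Big\langle\sum_n\frac{(xT_n)^2}{(1+xT_n)^2}\Big\rangle .$$

Integrate over $x$ and over an interval of $r$. All integrands have a fixed sign, so the order of integration is immaterial. We find that $m$ is absolutely continuous, with

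$$dm/dr\le-\nu m,\qquad\nu=2p(1-p). \tag{4.9}$$

For an initial value we use Eq. (4.6) with $\kappa=0$, together with

$$\theta^2=\int_0^\infty d\zeta\,\ln\Big(1+\frac{\sinh^2\theta}{\cosh^2\zeta}\Big).$$

This identity is checked by differentiation with respect to $\theta$. Equation (4.8) now yields

$$m(r)\le\frac1r\int_0^\infty\frac{d\zeta}{\cosh^{2p}\zeta}\le\frac{4^p}{2pr}.$$

Starting Eq. (4.9) at $r=1/\nu$, we obtain $m(R)\le4^p(1-p)e^{1-\nu R}$ for $\nu R\ge1$. The maximum of $4^p(1-p)e$ is $4/\ln4<3$, which proves Eq. (4.2c). The bound $\langle G\rangle\le3e^{-R/2}$ follows from $G\le\sum_nT_n^{1/2}$.

For Eq. (4.2d) we may assume $u>0$, and take $p=u/4R\le\frac12$. If $\nu R\ge1$, then $G^p\le\sum_nT_n^p$ and Markov's inequality bound the probability by $3e^{2p^2R-pu}=3e^{-u^2/8R}$. If $\nu R<1$, then $u^2/8R=2p^2R\le\nu R<1$, and the stated bound exceeds $1$. ∎

The mean $-2R$, the variance $4R$ and the decay exponent $R/2$ are those of a single-channel wire [2].

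As an example, take a square lattice of wires of resistance $r$. Place the source at the origin, and merge the boundary of a square of side $2L$ into the drain. Then $R=(r/2\pi)\ln L+O(r)$. For fixed $r$ and $0<p<1$, Eq. (4.2c) gives

$$\langle G^p\rangle=O\big(L^{-p(1-p)r/\pi}\big). \tag{4.10}$$

The exponent is the one-loop multifractal exponent of a two-dimensional metal [18]. Here it is a bound for every $r$ and every number of channels.

## V. APPLICATION TO AN ARRAY OF CHAOTIC CAVITIES

An *array* is defined like a network, with two changes. Each vertex is a cavity whose scattering matrix is drawn independently from the circular orthogonal ensemble (COE). Each edge is a ballistic contact with $N_e\ge1$ channels and no reflection. We compute $R$ from the Sharvin resistances $r_e=1/N_e$.

**Theorem 3.** *For every array with $N$ channels in the source lead, and every $0<\epsilon<1$,*

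$$\langle G\rangle\le g_N\big((1-\epsilon)R\big)\prod_e\big(1-e^{-3\epsilon^2N_e/2}\big)^{-1}. \tag{5.1}$$

Consequently $\limsup\langle G\rangle\le g(R)$ if $R$ is fixed, all $N_e\ge n\to\infty$, and the number of contacts is $e^{o(n)}$.

*Proof.* A contact cannot be cut into thin slices, so we narrow it gradually instead. Fix $K>\max_eN_e$. Let $n(r)$ be the Markov process that starts at $K$ and jumps from $n$ to $n-1$ at rate $n(n+1)$. (It resembles the number of blocks in Kingman's coalescent [19].)

A *funnel* of resistance $r$ starts with $K$ open channels. At each jump up to time $r$, the open channels are mixed by an independent uniform unitary matrix, and one of them is closed by a mirror. The surviving channels are mixed once more at the end.

Consider a jump in a funnel $e$ with $n$ open channels, whose narrow end belongs to the right group of a scatterer. Let $\tau$ be the row of $t$, and $\sigma$ the diagonal element of $\rho'$, of the channel that is closed. By Eq. (2.2), $\rho$ changes by $z(1-\sigma z)^{-1}\tau^{\rm T}\tau$, where $z$ is a uniform phase supplied by the mixing. If $|\sigma|=1$ then $\tau=0$ and nothing changes. Otherwise the change has mean zero, so $G=N-{\rm tr}\,\rho^\dagger\rho$ decreases on average by

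$$\frac{\|\tau\|^4}{1-|\sigma|^2}\ge\|\tau\|^4 .$$

The average over the mixing matrix is

$$\langle\|\tau\|^4\rangle=\frac{({\rm tr}\,A_e)^2+{\rm tr}\,A_e^2}{n(n+1)}=\frac{q(A_e)}{n(n+1)},$$

with $q$ taken for $\Phi=G$. The denominator cancels against the jump rate. Lengthening the funnels by $\delta_e\le\delta$ therefore gives

$$\langle\tilde G\rangle\le G-\sum_e\delta_e\,q(A_e)+O(\delta^2). \tag{5.2}$$

Replace each contact that carries current by an independent funnel of resistance $(1-\epsilon)/N_e$, with its wide end at the lower potential. If $n_e$ channels survive, connect $N_e'=\min(n_e,N_e)$ of them to the other cavity and close the rest. Draw each cavity from the COE of the resulting dimension.

The sweep of Sec. III D applies to this system. Equation (5.2) replaces Eq. (3.5), and turns Eq. (3.7) into an inequality in the required direction. The additional mirrors and the contacts without current are part of the composite scatterers. Lemma 3 is applied conditionally on the processes $n(r)$. The average conductance of the system is thus at most $g_N((1-\epsilon)R)$.

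Mixing channels preserves the COE. Closing one channel of a COE matrix of dimension $k$ gives a COE matrix of dimension $k-1$. Indeed, this operation commutes with $S\to vSv^{\rm T}$ for unitary $v$ acting on the other channels, and the COE is the unique distribution invariant under that action. Conditionally on the funnels, the system is therefore an array with $N_e'$ channels in each replaced contact. Since $G\ge0$,

$$P(N_e'=N_e\text{ for all funnels})\,\langle G\rangle_{\rm array}\le g_N\big((1-\epsilon)R\big). \tag{5.3}$$

The time $X$ at which $n(r)$ drops below $N_e$ is a sum of independent exponential variables with means $1/[n(n+1)]$, for $N_e\le n\le K$. Hence

$$\langle X\rangle=\frac1{N_e}-\frac1{K+1},\qquad{\rm var}\,X\le\sum_{n\ge N_e}\frac13\Big[\frac1{n^3}-\frac1{(n+1)^3}\Big]=\frac1{3N_e^3}.$$

The inequality $e^y/(1+y)\le e^{y^2/2}$ for $y\ge0$ gives the Chernoff bound

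$$P(X\le\langle X\rangle-h)\le\exp\big(-h^2/2\,{\rm var}\,X\big).$$

For large $K$, take $h=\epsilon/N_e-1/(K+1)>0$. Then $\limsup_{K\to\infty}P(N_e'<N_e)\le e^{-3\epsilon^2N_e/2}$. The funnels are independent, so Eq. (5.3) yields Eq. (5.1). ∎

## VI. APPLICATION TO A NORMAL-METAL–SUPERCONDUCTOR JUNCTION

Let the drain lead of a network end at a superconductor. Below the gap, the differential conductance is [1]

$$G_{\rm NS}=2\,{\rm tr}\,HH^\dagger,\qquad H=t_+^{\rm T}\big(1+\rho_-'^{\,*}\rho_+'\big)^{-1}t_-^*. \tag{6.1}$$

The subscripts refer to the scattering matrices $S_\pm$ at energies $\pm eV$. We consider case 2 of Ref. 1, in which time-reversal symmetry is present and electron-hole degeneracy is broken. As in that reference, we model this by taking the wires at the two energies to be independent.

By Eq. (2.3), the complex conjugate of a wire is again a wire. Join the drain leads of the networks $S_-^*$ and $S_+$ by a reflectionless element with transmission amplitude $i$ in both directions. Summing the multiple reflections shows that the transmission matrix from one source lead to the other is $iH$.

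The two drains and the element between them form a single junction. The joined system is therefore a network, and its resistance is $2R$. Theorems 1 and 2 give

$$\langle G_{\rm NS}\rangle\le2g_N(2R)\le\frac1R-\frac23+\frac{4R}{15}. \tag{6.2}$$

The first inequality is an equality for a single wire. The correction $-2/3$, which Brouwer and Beenakker found diagrammatically for the wire, is thus a bound for every network.

## VII. SUMMARY

We have shown that the single wire has the largest average conductance among all time-reversal symmetric networks of DMPK wires with a given resistance and source lead. The comparison holds at every resistance, and extends to the observables (3.1). It bounds the weak-localization correction, the excess conductance of an individual sample, and the tail of $\ln G$, uniformly in the geometry. For the average conductance it holds asymptotically in arrays of cavities with wide ballistic contacts.

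The symmetry class matters. For symmetry index $\beta$ and $r=\beta L/[(\beta N+2-\beta)\ell]$, the DMPK equation gives [2,4]

$$\frac{d\langle G\rangle}{dr}=-\Big\langle G^2+\Big(\frac2\beta-1\Big)\sum_nT_n^2\Big\rangle .$$

With spin-orbit scattering ($\beta=4$), two single-channel wires of resistance $2R$ in parallel have $\langle G\rangle=2-2R+o(R)$. One two-channel wire of resistance $R$ has $\langle G\rangle=2-3R+o(R)$. So Eq. (1.2) is false in that class.

In a magnetic field ($\beta=2$) the squares in Eq. (3.8) become products of an incoming and an outgoing intensity fluctuation, which have no definite sign. We do not know whether Eq. (1.2) holds in that case.

## APPENDIX: DERIVATION OF EQ. (4.5)

Write $f=\theta^2\alpha$, so that

$$\tfrac14f'^2=\theta^2\big(\alpha+\tfrac12\theta\alpha'\big)^2,\qquad f''-f'/\theta=\theta^2\big(\alpha''+3\alpha'/\theta\big).$$

The first identity settles the case $\kappa=0$. For $\kappa=1$ we use $b'+\coth2\theta=1/(2\theta)$. The right-hand side of Eq. (4.4) becomes

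$$-\tfrac14f'^2+\tfrac14\big(f''-f'/\theta\big)+\omega,$$

where

$$\omega=-\tfrac14b'^2+\tfrac14b''-\tfrac12b'\coth2\theta=\frac34\Big(\frac1{\sinh^22\theta}-\frac1{4\theta^2}+\frac13\Big).$$

It remains to show that $\omega\le\theta^2/5$. With $u_k=z^2/(\pi k)^2$, the partial-fraction expansion gives

$$\frac1{\sinh^2z}-\frac1{z^2}=\sum_{k\ge1}\frac2{\pi^2k^2}\,\frac{u_k-1}{(1+u_k)^2}\le\sum_{k\ge1}\frac{2(3u_k-1)}{\pi^2k^2}=-\frac13+\frac{z^2}{15}.$$

The inequality holds because $(3u-1)(1+u)^2-(u-1)=5u^2+3u^3\ge0$. Setting $z=2\theta$ completes the derivation.
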